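\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{eurosym}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Soff}{S_{\mathrm{off}}}
\newcommand{\Sset}{S_{\mathrm{set}}}
\newcommand{\mcost}{\text{\euro}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Mgrid}{\calM_\calN\langle\delta\rangle}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Correctness Proof for Symbolic Policy Iteration in
Continuous-Time Markov Chains with Localized Parametric Alarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Baier, Dubslaff, Koren\v{c}iak, Ku\v{c}era, and \v{R}eh\'ak designed a symbolic
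policy iteration that synthesizes $\eps$-optimal alarm parameters for mean-payoff
objectives. It applies to strongly connected continuous-time Markov chains with
localized parametric alarms that satisfy four effectivity assumptions. We give a
short proof of its correctness for the same inputs. One chain of inequalities shows
that the returned strategy is nearly greedy in the exact model. A fixed penalty on the
actions that it does not use then makes it optimal in a nearby model.
The algorithm must choose its working precision no larger than the expected duration of
any discretized alarm action. Such a choice is computable from the four assumptions,
and we show by an example that the requirement cannot simply be omitted.
\end{abstract}

\section{Introduction}
\label{sec-intro}

The long-run average cost, or \emph{mean-payoff}, of a stochastic system often depends
on timeouts and similar delays that a designer is free to choose.
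\emph{Continuous-time Markov chains with parametric alarms (parametric ACTMCs)} model
this situation. Baier et al.~\cite{BDKKR17} compute $\eps$-optimal parameters for them
by discretizing the parameter intervals and running a symbolic policy iteration on the
resulting semi-Markov decision process (semi-MDP). This paper is about their main
theorem \cite[Theorem~1]{BDKKR17}, which states that the algorithm is correct.

\smallskip\noindent
\textbf{Motivating example.}
The disk drive studied in \cite{BDKKR17} has two timeouts, each with more than
$10^{18}$ discretized values. The algorithm considers at most $200$ candidates. It
\emph{locates} them using a differentiable approximation of the model, but
\emph{compares} them using a different, rational approximation. A value that was never
inspected may therefore beat the output in the rational model, and the usual
correctness argument for policy iteration does not apply directly.

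\smallskip\noindent
\textbf{Contribution.}
We reprove the theorem for all strongly connected parametric ACTMCs with localized
alarms that satisfy Assumptions~1--4 of \cite{BDKKR17}. We keep the overall plan of
that paper, which is to exhibit a nearby semi-MDP in which the output is optimal by
changing only the unused actions. The simplification lies in how this semi-MDP is found.

The proof in \cite[Appendix~A]{BDKKR17} selects a candidate at which the discrepancy
between the two approximations is largest, and distinguishes cases by its sign. It
translates the differentiable approximations accordingly, and shows that the translated
ranking function keeps its extrema and dominates the rational one on the candidates.
It then compares all actions with a second distinguished candidate and checks that the
translated functions are still admissible. We need no such intermediate family of
functions. We compare both approximations with the \emph{exact} model, in the single
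line~\eqref{eq-chain}, and add one penalty vector per state to the exact data, in the
single line~\eqref{eq-penalty}. Admissibility can be read off from this vector.

One point of the statement has to be made precise. A perturbed duration must not become
negative, so we let the algorithm pick its precision $\kappa$ no larger than the
expected durations of the discretized alarm actions. This excludes no input, since such
a $\kappa$ is computable from the assumptions. The value of $\kappa$ constructed in
\cite[Lemma~2]{BDKKR17} already has this property, but the property is not demanded in
the theorem there. We show that the algorithm can fail if $\kappa$ is chosen arbitrarily.

\smallskip\noindent
\textbf{Related work.}
Timeout synthesis by discretization was developed for expected total costs in
\cite{BKKNR15}. Candidate sets built from the roots of a derivative come from
\cite{KKR16}. The paper \cite{BDKKR17} also has a journal version \cite{BDKKR19}.
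Our numbering and comparisons refer to the arXiv text of \cite{BDKKR17}, and we have not
checked them against the journal text. The facts we use about policy iteration
(Lemma~\ref{lem-pi}) are classical \cite{Howard60,Puterman94}. Turning a small residual
into a small extremal perturbation of the data is the idea behind the backward error
theorem of Oettli and Prager for linear systems \cite{OP64}. Perturbing a distribution
so as to maximize an expected value is familiar from bounded-parameter MDPs
\cite{GLD00}. We borrow these two ideas, but use no result from either paper.

\section{Preliminaries}
\label{sec-prelims}

For a finite set $M$, let $\mathcal{D}(M)$ be the set of probability distributions
on~$M$. The scalar product of $x,y\in\Rset^M$ is written $x\cdot y$.
The models below are those of \cite{BDKKR17}.

\subsection{Continuous-time Markov chains with alarms}

An \emph{ACTMC} has a finite state set $S$, a rate $\lambda>0$, a stochastic matrix $P$
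on $S$, and a finite set $A$ of alarms. Each alarm $a$ comes with a set $S_a\subseteq S$
of states in which it is enabled, distributions $P_a(s,\cdot)\in\mathcal{D}(S)$ for
$s\in S_a$, and a ringing-time distribution on $(0,\infty)$ with finite mean. The sets
$S_a$ are pairwise disjoint, and $\Soff$ is the complement of their union.

\smallskip\noindent
\textbf{Operational behavior.}
\emph{Delay transitions} occur at rate $\lambda$ and follow~$P$. The alarm $a$ is
\emph{set}, meaning that a fresh ringing time is drawn, when the run starts in $S_a$,
enters $S_a$ from outside, or arrives in $S_a$ by an alarm transition. The timer keeps
running during delay transitions within $S_a$ and is discarded when $S_a$ is left. If it
expires in $s$, an \emph{alarm transition} is taken according to $P_a(s,\cdot)$.

Let $\Sset$ consist of the targets of the transitions that set an alarm. The alarms are
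\emph{localized} if each $S_a$ contains exactly one state of $\Sset$. The ACTMC is
\emph{strongly connected} if the graph of its delay and alarm transitions is.

\smallskip\noindent
\textbf{Costs.}
States carry non-negative cost rates, and transitions carry non-negative instant costs.
The mean-payoff $\MP$ of a run is the upper limit, as $n\to\infty$, of the cost of its
first $n$ steps divided by their duration.

\subsection{Parametric ACTMCs}

In a \emph{parametric ACTMC}, the ringing-time distribution of $a$ depends on a
parameter from an interval $[\ell_a,u_a]$. A \emph{parameter function} $\bd$ selects
$\bd(a)\in[\ell_a,u_a]$ for each $a$, which gives an ACTMC with expected mean-payoff
$\Ex[\MP^{\bd}]$. It is \emph{$\eps$-optimal} if
$\Ex[\MP^{\bd}]\le\Ex[\MP^{\bd'}]+\eps$ for all parameter functions $\bd'$.

\subsection{Semi-Markov decision processes}

A \emph{semi-MDP} has a finite state set $M$ and a non-empty set of actions for each
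state. Each action has an \emph{effect}
$(c,t,p)\in\Rset_{\ge0}\times\Rset_{\ge0}\times\mathcal{D}(M)$, which lists its cost,
duration, and successor distribution. A \emph{strategy} $\sigma$ picks one action
$\sigma(s)$ in each state~$s$. It is \emph{optimal} if it minimizes the expected
mean-payoff $\Ex[\MP^\sigma]$, again defined as long-run cost per unit of time.

Given $g\in\Rset$ and $\bh\in\Rset^M$, the \emph{rank} of an action with effect
$(c,t,p)$ is
\[
  \rank(c,t,p)\ =\ c-g\,t+p\cdot\bh .
\]
We call a semi-MDP \emph{regular} if it has finitely many actions, all durations are
positive, and every strategy induces an irreducible Markov chain. The following lemma
is textbook material. For completeness, it is proved in Appendix~\ref{app-pi}.

\begin{lemma}
\label{lem-pi}
Let $\sigma$ be a strategy and $s_0$ a state of a regular semi-MDP. There is exactly one
pair $(g,\bh)$, called the gain and bias of $\sigma$, such that $\bh(s_0)=0$ and
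$\sigma(s)$ has rank $\bh(s)$ for all~$s$. It satisfies $g=\Ex[\MP^\sigma]\ge0$, and:
\begin{enumerate}
\item[(a)] If every action of every state $s$ has rank at least $\bh(s)$, then $\sigma$
  is optimal.
\item[(b)] If a strategy $\tau\ne\sigma$ is such that $\tau(s)$ has rank below $\bh(s)$
  whenever $\tau(s)\ne\sigma(s)$, then $\Ex[\MP^\tau]<g$.
\end{enumerate}
\end{lemma}

\noindent
\textbf{Approximations.}
An effect is a \emph{$\kappa$-approximation} of another effect if their distributions
have the same support and their costs, durations, and individual probabilities differ
by at most~$\kappa$. The set $[\calM]_\kappa$ consists of all semi-MDPs obtained from
$\calM$ by replacing each effect with a $\kappa$-approximation, rational or not.

\section{Synthesizing $\eps$-optimal parameter functions}
\label{sec-synthesis}

The input consists of a rational $\eps>0$ and a strongly connected parametric ACTMC
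$\calN$ with localized alarms. Its rate, transition probabilities, costs, and interval
bounds are rational. The task is to compute an $\eps$-optimal parameter function.

\subsection{The discretized semi-MDP}

Put $M=\Sset\cup\Soff$. A run \emph{regenerates} whenever a transition sets an alarm or
leads to $\Soff$. For $s\in\Sset\cap S_a$ and $d\in[\ell_a,u_a]$, set the alarm $a$ in
$s$ with parameter $d$ and wait for the next regeneration. The expected cost, the
expected duration, and the distribution of the state reached form the \emph{exact effect}
\[
  v_s(d)\ =\ \big(\mcost_s(d),\,\Theta_s(d),\,\Pi_s(d)\big).
\]
Given rational step sizes $\delta(s)>0$, the semi-MDP $\Mgrid$ has state set~$M$. The
actions of $s\in\Sset\cap S_a$ are the points $d$ of the grid
\[
  D_s\ =\ \{\ell_a+i\,\delta(s) : i=0,1,\dots,\ \ell_a+i\,\delta(s)<u_a\}\cup\{u_a\},
\]
with effects $v_s(d)$. A state of $\Soff$ has a single action, whose effect is that of
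one delay transition and is rational. Since the alarms are localized, a strategy
$\sigma$ defines a parameter function $\bd^\sigma$.

Ringing times are positive and finite. Hence $\Theta_s(d)>0$, and every finite path of
transitions has positive probability under all parameter values. So the support $T_s$ of
$\Pi_s(d)$ does not depend on~$d$. By strong connectedness, from any state of $M$ there
is a path that ends with a regeneration in any prescribed state of~$M$. It follows that
$\Mgrid$ is regular, and so is each of its approximations that has positive durations.

\subsection{The assumptions}

The hypotheses of \cite{BDKKR17} are as follows. Here $s\in\Sset\cap S_a$ is arbitrary,
and $\eta,\gamma$ range over the positive rationals.
\begin{enumerate}
\item From $\eps$ one can compute step sizes $\delta$ and a rational $\kappa>0$ such
  that $\bd^\sigma$ is $\eps$-optimal whenever $\sigma$ is optimal in some member of
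  $[\Mgrid]_\kappa$.
\item Rational $\eta$-approximations $v_s^\eta(d)$ of $v_s(d)$ are computable at grid
  points~$d$.
\item There are \emph{analytical} $\eta$-approximations $\pmb{v}_s^\eta(d)$ of $v_s(d)$,
  for $d\in[\ell_a,u_a]$, whose rank is differentiable in $d$ for all rational $g,\bh$.
  The roots of the derivative can be approximated up to $\gamma$. That is, one can
  compute a finite set of rationals that has a member within distance $\gamma$ of each root.
\item One can compute a rational $\Pi_s^{\min}>0$ that bounds from below all positive
  entries of $\Pi_s(d)$, for all $d\in[\ell_a,u_a]$.
\end{enumerate}

\paragraph{Choice of $\kappa$.}
Assumption~1 stays true when $\kappa$ is decreased, because $[\Mgrid]_\kappa$ shrinks.
We choose $\kappa$ so that
\begin{equation}
\label{eq-kappa}
  \kappa\le\Theta_s(d)\qquad\text{for all } s\in\Sset,\ d\in D_s .
\end{equation}
This can always be done effectively. For instance, halve $\kappa$ until all the finitely
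many effects $v_s^\kappa(d)$ have duration at least $2\kappa$. This test implies
\eqref{eq-kappa}, and it succeeds once $3\kappa\le\min_{s,d}\Theta_s(d)$.
Proposition~\ref{prop-kappa} gives a method that does not scan the grid.

\subsection{The symbolic algorithm and its correctness}

Algorithm~\ref{alg} is the algorithm of \cite{BDKKR17}, with the
choice~\eqref{eq-kappa} made explicit. For the current $g$ and $\bh$, we write
\[
  F_s(d)=\rank v_s(d),\qquad
  F_s^\eta(d)=\rank v_s^\eta(d),\qquad
  \pmb{F}_s^\eta(d)=\rank\pmb{v}_s^\eta(d)
\]
for the exact, rational, and analytical ranking functions.

\begin{algorithm}[t]
\DontPrintSemicolon
compute $\delta$, $\kappa$, $\Pi_s^{\min}$ as in Assumptions 1 and 4, with $\kappa$
  satisfying \eqref{eq-kappa}\;
$\xi:=\min\big(\{\kappa/4\}\cup\{\Pi_s^{\min}/3 : s\in\Sset\}\big)$\;
let $\calM_\xi$ denote $\Mgrid$ with each $v_s(d)$ replaced by $v_s^\xi(d)$\;
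pick any state $s_0\in M$ and any strategy $\sigma'$\;
\Repeat{$\sigma'=\sigma$}{
  $\sigma:=\sigma'$\;
  compute the gain $g$ and bias $\bh$ of $\sigma$ in $\calM_\xi$, with $\bh(s_0)=0$\;
  \ForEach{$a\in A$ and $s\in\Sset\cap S_a$}{
    compute a set $R$ approximating the roots of $(\pmb{F}_s^\xi)'$ up to $\delta(s)/2$\;
    $C:=\{d\in D_s : |d-r|\le 3\delta(s)/2 \text{ for some } r\in R\cup\{\ell_a,u_a\}\}$\;
    let $\sigma'(s)$ minimize $F_s^\xi$ on $C\cup\{\sigma(s)\}$, keeping $\sigma(s)$ if
      it is a minimizer\;
  }
}
\Return $\bd^\sigma$
\caption{Symbolic policy iteration \cite{BDKKR17}}
\label{alg}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm~\ref{alg}]
\label{thm-main}
Let $\calN$ be a strongly connected parametric ACTMC with localized alarms and rational
data that satisfies Assumptions~1--4. For every rational $\eps>0$, all steps of
Algorithm~\ref{alg}, including the choice~\eqref{eq-kappa}, are effective, and the
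algorithm terminates with an $\eps$-optimal parameter function.
\end{theorem}

\begin{proof}
By \eqref{eq-kappa} and $\xi<\kappa$, the semi-MDP $\calM_\xi$ is regular. So $(g,\bh)$
is the unique solution of a rational linear system, and every step is effective. By
Lemma~\ref{lem-pi}(b), each change of strategy lowers the gain, so the algorithm
terminates. Let $\sigma,g,\bh$ be the final values, and fix $s\in\Sset\cap S_a$.

\smallskip\noindent
\emph{Step 1: a minimizer $d^*$ of $\pmb{F}_s^\xi$ on $D_s$ belongs to $C$.}
This is clear if $d^*\in\{\ell_a,u_a\}$. Otherwise, on the closed interval between the
two grid neighbors of $d^*$, the function $\pmb{F}_s^\xi$ attains its minimum at an
interior point. This point is a root of the derivative within $\delta(s)$ of $d^*$, so
again $d^*\in C$. Since $\sigma(s)$ was kept, we have
$\bh(s)=F_s^\xi(\sigma(s))\le F_s^\xi(d^*)$.

\smallskip\noindent
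\emph{Step 2: $\sigma$ is nearly greedy for the exact effects.}
Let $Z$ be the set of vectors in $[-1,1]^M$ that sum to zero and vanish outside~$T_s$.
Choose $q\in Z$ maximizing $q\cdot\bh$, and put $w=1+g+q\cdot\bh$. The distribution in a
$\xi$-approximation of $v_s(d)$ differs from $\Pi_s(d)$ by an element of $\xi Z$. As
$Z=-Z$ and $g\ge0$, both $F_s^\xi$ and $\pmb{F}_s^\xi$ are therefore within $\xi w$
of~$F_s$. Hence, for every $d\in D_s$,
\begin{equation}
\label{eq-chain}
  \bh(s)\le F_s^\xi(d^*)\le\pmb{F}_s^\xi(d^*)+2\xi w
  \le\pmb{F}_s^\xi(d)+2\xi w\le F_s(d)+3\xi w .
\end{equation}

\smallskip\noindent
\emph{Step 3: a penalty closes the gap.}
Take $\rho\in(0,3\xi)$ so close to $3\xi$ that $(3\xi-\rho)\,q\cdot\bh\le\xi$. Give each
action $d\in D_s\setminus\{\sigma(s)\}$ the effect
\begin{equation}
\label{eq-penalty}
  v_s(d)+(4\xi,\,-3\xi,\,\rho q).
\end{equation}
No entry moves by more than $4\xi\le\kappa$. The duration stays positive
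by~\eqref{eq-kappa}. The last component is a distribution with support $T_s$, because
$q\in Z$ and $\rho<3\xi\le\Pi_s^{\min}$. So \eqref{eq-penalty} is a
$\kappa$-approximation of $v_s(d)$. By \eqref{eq-chain}, its rank is
\[
  F_s(d)+4\xi+3\xi g+\rho\,q\cdot\bh\ \ge\ F_s(d)+3\xi w\ \ge\ \bh(s).
\]

Do this for all $s\in\Sset$, and let the actions used by $\sigma$ keep their effects
from~$\calM_\xi$. We obtain a regular $\calM'\in[\Mgrid]_\kappa$ in which $\sigma$ still
has gain $g$ and bias $\bh$, and every action of every state $s$ has rank at least
$\bh(s)$. By Lemma~\ref{lem-pi}(a), $\sigma$ is optimal in $\calM'$. By Assumption~1,
$\bd^\sigma$ is $\eps$-optimal. \qed
\end{proof}

The next proposition clarifies the role of~\eqref{eq-kappa}. It is not used in the proof
of Theorem~\ref{thm-main}, and it is proved in Appendix~\ref{app-kappa}.

\begin{proposition}
\label{prop-kappa}
\begin{enumerate}
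\item[(a)] For inputs as in Theorem~\ref{thm-main}, condition~\eqref{eq-kappa} can be
  ensured by evaluating rational effects only on candidate sets $C$ of the kind used in
  Algorithm~\ref{alg}.
\item[(b)] If \eqref{eq-kappa} is omitted from Algorithm~\ref{alg}, then on some such
  input there is an execution whose output is not $\eps$-optimal.
\end{enumerate}
\end{proposition}

Part~(b) does not affect the concrete distributions treated in \cite{BDKKR17}. For
those, $\kappa$ is taken to be at most half of a lower bound on all durations.

\begin{thebibliography}{8}

\bibitem{BDKKR17}
C.~Baier, C.~Dubslaff, \v{L}.~Koren\v{c}iak, A.~Ku\v{c}era, and V.~\v{R}eh\'ak.
Mean-payoff optimization in continuous-time Markov chains with parametric alarms.
In \emph{QEST}, LNCS 10503, pages 190--206. Springer, 2017.
Version with appendices: arXiv:1706.06486.

\bibitem{BDKKR19}
C.~Baier, C.~Dubslaff, \v{L}.~Koren\v{c}iak, A.~Ku\v{c}era, and V.~\v{R}eh\'ak.
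Mean-payoff optimization in continuous-time Markov chains with parametric alarms.
\emph{ACM Transactions on Modeling and Computer Simulation}, 29(4), article 28, 2019.

\bibitem{BKKNR15}
T.~Br\'azdil, \v{L}.~Koren\v{c}iak, J.~Kr\v{c}\'al, P.~Novotn\'y, and V.~\v{R}eh\'ak.
Optimizing performance of continuous-time stochastic systems using timeout synthesis.
In \emph{QEST}, LNCS 9259. Springer, 2015.

\bibitem{GLD00}
R.~Givan, S.~Leach, and T.~Dean.
Bounded-parameter Markov decision processes.
\emph{Artificial Intelligence}, 122:71--109, 2000.

\bibitem{Howard60}
R.~A. Howard.
\emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem{KKR16}
\v{L}.~Koren\v{c}iak, A.~Ku\v{c}era, and V.~\v{R}eh\'ak.
Efficient timeout synthesis in fixed-delay CTMC using policy iteration.
In \emph{MASCOTS}. IEEE, 2016. arXiv:1607.00372.

\bibitem{OP64}
W.~Oettli and W.~Prager.
Compatibility of approximate solution of linear equations with given error bounds for
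coefficients and right-hand sides.
\emph{Numerische Mathematik}, 6:405--409, 1964.

\bibitem{Puterman94}
M.~L. Puterman.
\emph{Markov Decision Processes}. Wiley, 1994.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem-pi}}
\label{app-pi}

Let a strategy $\tau$ have cost vector $\mathbf{c}$, duration vector $\mathbf{t}$, and
transition matrix~$Q$. Since $Q$ is irreducible, it has a unique stationary distribution
$\pi$, which is positive everywhere. The ergodic theorem for finite Markov chains gives
$\Ex[\MP^\tau]=(\pi\cdot\mathbf{c})/(\pi\cdot\mathbf{t})$. As $\pi Q=\pi$, we have for
all $g$ and $\bh$
\begin{equation}
\label{eq-difference}
  \pi\cdot(\mathbf{c}-g\,\mathbf{t}+Q\bh-\bh)
  \ =\ \big(\Ex[\MP^\tau]-g\big)\,(\pi\cdot\mathbf{t}).
\end{equation}
The kernel of $I-Q$ consists of the constant vectors, and its image is the orthogonal
complement of~$\pi$. So $(I-Q)\bh=\mathbf{c}-g\,\mathbf{t}$ is solvable exactly when
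$g=\Ex[\MP^\tau]$, and then $\bh$ is unique up to a constant. Taking $\tau=\sigma$ proves
the claims on gain and bias.

Now let $g,\bh$ be the gain and bias of $\sigma$. The left side of
\eqref{eq-difference} is the $\pi$-average of the rank of $\tau(s)$ minus $\bh(s)$. In
case~(a) it is non-negative for every $\tau$, and in case~(b) it is negative. Both
claims follow, since $\pi\cdot\mathbf{t}>0$. \qed

\section{Proof of Proposition~\ref{prop-kappa}}
\label{app-kappa}

\subsection{Computation of $\kappa$ from candidate sets}

It suffices to compute a positive rational lower bound for $\Theta_s$ on $D_s$, for each
$s\in\Sset$. The argument of Step~1 shows that $C$ contains all grid minimizers of the
analytical ranking function, for any precision and any rational $g,\bh$. By symmetry, it
also contains all grid maximizers. We use $\bh=0$ throughout.

First take $g=0$ and precision $1$, so that ranks are costs. Passing through a grid
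maximizer of $\pmb{F}_s^1$ as in \eqref{eq-chain}, we see that $b=3+\max_C F_s^1$ bounds
$\mcost_s$ from above on~$D_s$.

Next take precision $\eta\le1$ and $g=-1/\eta$. Then $\eta\rank(c,t,p)=t+\eta c$, so both
$\eta F_s^\eta$ and $\eta\pmb{F}_s^\eta$ are within $e=\eta(2+b)$ of $\Theta_s$ on~$D_s$.
Let $m$ be the minimum of $\eta F_s^\eta$ on the corresponding set~$C$. Passing through
a grid minimizer of $\pmb{F}_s^\eta$ gives
\[
  m-3e\ \le\ \min_{D_s}\Theta_s\ \le\ m+e .
\]
Halve $\eta$ until $m-3e>0$. This eventually happens, since
$m-3e\ge\min_{D_s}\Theta_s-4e$. Then $m-3e$ is the required bound. \qed

\subsection{Failure for an unrestricted $\kappa$}

Let $K=10^5$, $\lambda=1/2$, and $\eps=1$. The states $s_0,\dots,s_{64}$ form a cycle.
The state $s_0\in\Soff$ moves to $s_1$ by its delay transition. Every other $s_i$ has a
delay self-loop and its own alarm, which leads to the next state of the cycle. This
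alarm has a parameter $d\in[-2,2]$ and rings after exactly $\varphi(d)=d^2+1/K$ time
units. The cost rate is $K$ in $s_1,\dots,s_{64}$, and all other costs are zero.

Thus an alarm action has cost $Kd^2+1$ and duration $\varphi(d)$, while the action of
$s_0$ has cost $0$ and duration~$2$. If the ringing times sum to $x$, the mean-payoff is
$Kx/(x+2)$. So $\bd\equiv0$ is optimal, with value below~$32$.

\smallskip\noindent
\textbf{Assumption 1.}
Take $\delta\equiv1$ and $\kappa=1$. In any member of $[\Mgrid]_1$, one round of the
zero strategy costs at most $64\cdot2+1=129$ and lasts at least~$1$. One round of any
other strategy costs at least $K$ and lasts at most $64\cdot6+3=387$. Since $K/387>129$,
only the zero strategy is optimal. Hence these $\delta,\kappa$ satisfy Assumption~1, in
fact for every $\eps$.

\smallskip\noindent
\textbf{Assumptions 2--4.}
Take $\Pi_s^{\min}=1$, so that $\xi=1/4$. Use the exact effects as both rational and
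analytical approximations, except that at precision $1/4$ the analytical duration is
\[
  \Big(1+\frac{1}{32\,\varphi(1)}\Big)\varphi(d)+\frac{d+2}{32}.
\]
Since $\varphi(d)\le4\varphi(1)$, this lies between $\varphi(d)$ and $\varphi(d)+1/4$.
All ranking functions are polynomials with rational coefficients, so Assumptions~2--4 hold.

\smallskip\noindent
\textbf{The execution.}
Start with the strategy that picks $d=1$ for every alarm. Its gain $g$ satisfies
$K/g=1+1/(32\,\varphi(1))$. Therefore $\pmb{F}_s^\xi(d)$ equals $-g\,(d+2)/32$ plus a
constant, and its derivative has no root. With $R=\emptyset$ we get $C=\{-2,-1,1,2\}$.
Up to a constant, $F_s^\xi$ equals $(K-g)\varphi$, and $d=1$ minimizes this function
on~$C$. So the algorithm stops and returns $\bd\equiv1$, whose mean-payoff is
$g>K/2>32+\eps$. \qed

\end{document}
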